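# A Stability Threshold for Prior Prediction from Adjoint-Lifted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Meng, Xu and Yao predict the prior mean of a Bayesian inverse problem by applying a neural operator to the smoothed adjoint of $m$ point measurements. We determine how far any Lipschitz operator can go with this input. The setting is two-dimensional Darcy flow with states of non-integer Hölder regularity $s>2$, sensors drawn afresh for each task, noise level $m^{-1/2}\le\tau\le(\ln m)^{-3}$, and a nonnegative source that vanishes on a region of nonzero flow. For Lipschitz constant $\Lambda\ge1$, the minimax squared error for the state on an interior square has order $\Lambda^{-s}+m^{-s/(s+1)}$, regardless of $\tau$, until $\Lambda$ reaches $m^{(3s+4)/(4s+4)}$ up to logarithmic factors. It then falls to $(\tau^2/m)^{s/(s+1)}$, the optimal rate for the raw data. We also construct environments in which the fraction of variance explained by the best prior mean jumps from zero to one within a polylogarithmic range of Lipschitz constants. Supplying the sensor density as a second input removes the plateau.

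## 1 Introduction

Bayesian inference for an unknown coefficient of a partial differential equation (PDE) depends on a prior measure on a function space (Stuart, 2010). When many related inverse problems have been observed, this prior can be learned. Jia, Meng, Xu and Yao (2023) learn a *prediction function*, which sends a new dataset $S=\{(x_j,y_j)\}_{j=1}^m$ to the mean of a Gaussian prior.

Their prediction function is a Fourier neural operator (Li et al., 2021), so the dataset must first be turned into a function. They apply the adjoint of the measurement operator and then an elliptic smoother. Up to normalization, the input is
$$
b_S=(I-\alpha\Delta)^{-1}\Big(\frac1m\sum_{j=1}^m y_j\delta_{x_j}\Big).\tag{1}
$$
Their concluding section singles out architectures for discrete datasets as a problem for further work. We ask how much a better architecture, or more historical data, can achieve with the input (1). Two lines of research bear on this question.

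The first concerns encodings of scattered data. Kernel regression estimators that ignore the realized design have variance proportional to $w^2+\tau^2$ rather than $\tau^2$, where $w$ is the regression function (Jones, Davies and Park, 1994). Convolutional neural processes carry a density channel that records where observations were made (Gordon et al., 2020). Wagstaff et al. (2019) and Amir et al. (2023) give obstructions to injectivity and bi-Lipschitz continuity for sum-based encodings. These results concern particular estimators or worst-case inputs. They do not bound the risk of a general nonlinear operator. Indeed, $b_S$ almost surely determines $S$, so an unrestricted operator loses nothing.

The second concerns the conflict between accuracy and stability. Gottschling et al. (2025a,b) derive limits on reconstruction from signals with equal or nearby measurements. Gai et al. (2026) show that networks approximating a discontinuous inverse need growing Lipschitz constants. Nelsen and Yang (2025) survey the subject for operator learning. Such arguments hold the measurement operator fixed. In our problem, holding the sensors fixed accounts for the term $\Lambda^{-s}$ below. The main obstruction has a different origin: a change of the state can be imitated by a change of the sensors. We know of no earlier lower bound of this kind.

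### 1.1 Our contribution

We use independent uniform sensors for each task, as in the theory of Jia et al. We take $\tau\ge m^{-1/2}$, and the Darcy results require Assumption 3.1. Put $\Lambda_*=m^{(3s+4)/(4s+4)}$.

1. For $\tau\le1$ and $1\le\Lambda\le\Lambda_*/\ln^4m$, the minimax interior error of $\Lambda$-Lipschitz state predictors has order $\Lambda^{-s}+m^{-s/(s+1)}$ (Theorem 3.3). A linear map attains this order. Nonlinearity, additional historical tasks and more precise sensors cannot improve it.

2. For $\tau\le(\ln m)^{-3}$ and $\Lambda\ge\Lambda_*\ln^4m$, the error has order $(\tau^2/m)^{s/(s+1)}$. The exponent of $\Lambda_*$ is therefore exact. For the prior mean itself, we prove a zero–one law at $m^{(3s+6)/(4s+4)}$ in explicit environments (Theorem 3.4).

3. In the same noise range, a density channel lowers the Lipschitz constant that suffices for the optimal rate to order $(m/\tau^2)^{1/(s+1)}$ (Theorem 2.5).

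Section 2 sets up the model and states the general estimates. Section 3 applies them to Darcy flow, and Section 4 discusses their scope. Auxiliary facts are in Appendix A, and the proofs are in Appendix B.

## 2 Stability Theory of Prediction Functions

This section treats general smooth states and does not use the PDE.

### 2.1 Statistical formulation

Let $\Omega=(0,1)^2$, and let $D$ be an open square with closure in $\Omega$. Write $\|\cdot\|_p$ for the norm of $L^p(D)$ and $\|\cdot\|_\Omega$ for that of $L^2(\Omega)$. Fix $s>2$ and $B>1$. Let $\mathcal W$ be the class of bounded measurable functions on $\Omega$ with
$$
\|w\|_{C^s(D)}\le B,\qquad w\ge1/B\ \text{ on }D.
$$
Under $\mathbb E_w$, the data are
$$
y_j=w(x_j)+\tau\eta_j,\qquad j=1,\dots,m,
$$
where $x_j\sim\mathrm{Unif}(\Omega)$ and $\eta_j\sim\mathcal N(0,1)$ are all independent.

Let $A=I-\alpha\Delta$, with Neumann boundary conditions and fixed $\alpha>0$. Define
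$$
\beta_S=\frac1m\sum_jy_j\delta_{x_j},\qquad \nu_S=\frac1m\sum_j\delta_{x_j},\qquad b_S=A^{-1}\beta_S\in L^2(\Omega).
$$
The factor $1/m$ keeps the input of order one. Omitting it divides every Lipschitz constant below by $m$.

We use the abbreviations
$$
\ell=\ln m,\qquad \epsilon=m^{-\frac{s}{2s+2}},\qquad \epsilon_\tau=(\tau^2/m)^{\frac{s}{2s+2}},\qquad \Lambda_*=m\sqrt\epsilon .
$$
All statements concern sufficiently large $m$. The constants $c,C$, those implicit in $\asymp$, and the terms $o(1)$ depend only on $s,B,D,\alpha$ and, later, on the fixed data of the PDE. In particular they are uniform in $\tau$.

**Remark 2.1.** A Fourier neural operator with Lipschitz activations is Lipschitz on $L^2$, with constant at most the product of the constants of its layers. Our lower bounds thus apply at every width, depth and number of Fourier modes, provided this product is below the stated level.

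### 2.2 General theory

The raw data distinguish $w$ from $w+h$ once $\sqrt m\|h\|_2$ is large compared with $\tau$. The next theorem shows that a stable function of $b_S$ needs $\sqrt m\|h\|_2$ to be of order one.

**Theorem 2.2.** *Let $m^{-1/2}\le\tau\le1$ and $w,w'\in\mathcal W$. Suppose that $h=w'-w$ vanishes outside $D$ and satisfies*
$$
\int_D\frac hw=0,\qquad \|h\|_\infty\le\ell^{-8},\qquad 1\le m\|h\|_1\le\|h\|_\infty^{-1}.\tag{2}
$$
*Then every Lipschitz function $\varphi:L^2(\Omega)\to[0,1]$ satisfies*
$$
|\mathbb E_w\varphi(b_S)-\mathbb E_{w'}\varphi(b_S)|\le C\,\mathrm{Lip}(\varphi)\,\frac{\ell^3\|h\|_1^{1/2}}{m}+C\sqrt m\,\|h\|_2+o(1).
$$

The following result is its counterpart.

**Theorem 2.3.** *Let $m^{-1/2}\le\tau\le\ell^{-3}$. There is a map $F:L^2(\Omega)\to L^2(D)$ such that*
$$
\mathrm{Lip}(F)\le C\ell^3\Lambda_*,\qquad \sup_{w\in\mathcal W}\mathbb E_w\|F(b_S)-w\|_2^2\le C\epsilon_\tau^2 .
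$$

**Remark 2.4.** Here is an informal explanation of the exponent, ignoring logarithms. A relative change $\epsilon$ of the state can be offset by relocating a fraction $\epsilon$ of the sensors. Each relocation has a long-range effect on $b_S$, which small movements of the other sensors can cancel. The remaining cost is $m^{-3}$ in squared norm per relocation. It cannot be avoided, because sensor counts are integers. The input therefore moves by $\sqrt\epsilon/m$ while the output must move by $\epsilon$, and the ratio is $\Lambda_*$.

### 2.3 Design-dependent input

The stability requirement is much milder when the operator is also shown the sensors.

**Theorem 2.5.** *Let $m^{-1/2}\le\tau\le\ell^{-3}$. There is a map $F:L^2(\Omega)^2\to L^2(D)$ such that*
$$
\mathrm{Lip}(F)\le C(m/\tau^2)^{\frac1{s+1}},\qquad \sup_{w\in\mathcal W}\mathbb E_w\|F(b_S,A^{-1}\nu_S)-w\|_2^2\le C\epsilon_\tau^2 .
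$$

This Lipschitz constant is at most $Cm^{2/(s+1)}$, which is smaller than $\Lambda_*$ by a power of $m$.

## 3 Predicting Priors for the Darcy Flow Problem

### 3.1 Assumptions and environments

Let $\mathcal G(u)=w$ be the solution of
$$
-\nabla\cdot(e^u\nabla w)=f\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega,
$$
and put $w_0=\mathcal G(0)$.

**Assumption 3.1.**

1. The parameter set is $\mathcal U=\{u:\|u\|_{C^{s-1}(\bar\Omega)}\le R\}$, where $R>0$ and $s>2$ is not an integer.
2. The source $f\in C^\infty(\bar\Omega)$ is nonnegative and not identically zero.
3. There is a point $x^*\in D$ such that $f$ vanishes near $x^*$ and $\nabla w_0(x^*)\ne0$.

Interior Schauder estimates bound $\mathcal G(\mathcal U)$ in $C^s(D)$. The strong maximum principle and the compactness of $\mathcal U$ in $L^\infty$ give a uniform positive lower bound on $D$. Hence $\mathcal G(\mathcal U)\subset\mathcal W$ for some $B$.

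Condition 3 holds, for example, if $f$ is supported in a closed disc in $\Omega$ that does not cover $D$. In that case $w_0$ is harmonic and nonconstant on the connected complement of the disc.

Our environments consist of smooth versions of the neutral inclusions of Hashin and Shtrikman (1962). Such inclusions superpose exactly, although $\mathcal G$ is nonlinear.

**Lemma 3.2.** *Under Assumption 3.1, for all sufficiently small $a,H>0$ there are $K\asymp H^{-2}$ pairs of smooth functions $(u_k,h_k)$, supported in disjoint subsets of $D$ of diameter at most $CH$, with the following properties.*

1. *For every $\omega\in\{0,1\}^K$, the function $u_\omega=\sum_k\omega_ku_k$ belongs to $\mathcal U$, and $\mathcal G(u_\omega)=w_0+\sum_k\omega_kh_k$.*
2. *$\|u_k\|_2\asymp aH^s$, and $\|h_k\|_p\asymp aH^{s+2/p}$ for $p=1,2,\infty$.*
3. *Each $h_k$ is orthogonal to $1/w_0$ and to all affine functions.*

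### 3.2 States and prior means

For the Gaussian loss used by Jia et al., excess expected loss is proportional to the squared error of the state. We therefore first consider
$$
\mathcal R(\Lambda)=\inf_{\mathrm{Lip}(F)\le\Lambda}\ \sup_{u\in\mathcal U}\ \mathbb E_{\mathcal G(u)}\|F(b_S)-\mathcal G(u)\|_2^2,
$$
where $F$ maps $L^2(\Omega)$ to $L^2(D)$.

**Theorem 3.3.** *Let Assumption 3.1 hold.*

1. *If $m^{-1/2}\le\tau\le1$ and $1\le\Lambda\le\ell^{-4}\Lambda_*$, then*
$$\mathcal R(\Lambda)\asymp\Lambda^{-s}+m^{-s/(s+1)}.$$
2. *If $m^{-1/2}\le\tau\le\ell^{-3}$ and $\Lambda\ge\ell^4\Lambda_*$, then*
$$\mathcal R(\Lambda)\asymp(\tau^2/m)^{s/(s+1)}.$$

*A linear map attains the first rate. No measurable function of $S$ improves the order of the second.*

For instance, take $\tau=m^{-1/2}$. The error stays at order $m^{-s/(s+1)}$ over a polynomial range of $\Lambda$, and then falls to the square of this value.

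We now turn to the prior mean. An environment is a probability measure $\mathscr E$ on $\mathcal U$ from which the true parameter is drawn. Define
$$
\mathcal V(\Lambda,\mathscr E)=\inf_{\mathrm{Lip}(\mathcal F)\le\Lambda}\frac{\mathbb E_{u\sim\mathscr E}\,\mathbb E_{\mathcal G(u)}\|\mathcal F(b_S)-u\|_\Omega^2}{\mathbb E_{u\sim\mathscr E}\|u-\mathbb E_{\mathscr E}u\|_\Omega^2},
$$
where $\mathcal F$ maps $L^2(\Omega)$ to itself. The denominator is the error of the best data-independent prior mean.

**Theorem 3.4.** *Let Assumption 3.1 hold, and put $\Lambda_\dagger=m^{(3s+6)/(4s+4)}$. There are finitely supported environments $\mathscr E_m$ such that, uniformly over $m^{-1/2}\le\tau\le\ell^{-3}$,*
$$
\mathcal V(\ell^{-4}\Lambda_\dagger,\mathscr E_m)\to1,\qquad \mathcal V(\ell^{4}\Lambda_\dagger,\mathscr E_m)\to0 .
$$
*The first limit holds uniformly over $m^{-1/2}\le\tau\le1$.*

**Remark 3.5.** The infimum allows $\mathcal F$ to depend on the environment. By conditioning on the historical tasks, the lower bound covers every training procedure and every number of tasks. It holds even if the true historical parameters are revealed.

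## 4 Concluding Remarks

With fresh random sensors, a stable operator applied to the adjoint lifting behaves, in minimax order, as if the noise were as large as the signal. We have located the Lipschitz constant at which this ends, up to logarithmic factors, and shown that one additional input channel avoids the loss.

The results concern the prediction function. The subsequent Bayesian update uses the full dataset and is not restricted by them. They also do not apply when all tasks share one fixed design. The operators in Theorems 2.3 and 2.5 come from an extension theorem, and we do not claim that a Fourier neural operator of moderate size realizes them. For fixed $\tau$ the lower bounds remain valid, but we have not proved a matching upper bound on the threshold.

## Appendix A. Additional Results

### A.1 Norms and transport

For a signed measure $\mu$, let $|\mu|$ denote its total variation, and put $\|\mu\|_*=\|A^{-1}\mu\|_\Omega$. In the cosine basis $(e_\kappa)$,
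$$
\|\mu\|_*^2=\sum_{\kappa\in\mathbb N_0^2}(1+\alpha\pi^2|\kappa|^2)^{-2}\mu(e_\kappa)^2 .
$$
Splitting this sum at $|\kappa|=m$ gives
$$
\|\delta_x\|_*\le C,\qquad \|\delta_x-\delta_z\|_*^2\le C\ell|x-z|^2+Cm^{-2}.\tag{A.1}
$$
For a square $Q\subset\Omega$ and $\phi\in C_c^2(Q)$, we have
$$
|\mu(\phi)|=|\langle A^{-1}\mu,A\phi\rangle|\le C\|A^{-1}\mu\|_{L^2(Q)}\|\phi\|_{H^2}.\tag{A.2}
$$

For $g$ with $\int_Dg=0$, put $\|g\|_{-1}=\sup\{\int_Dg\phi:\|\nabla\phi\|_2\le1\}$. We use the following inequality of Peyre (2018). If $g\ge-1$, the quadratic transport cost between the measures $dx$ and $(1+g)\,dx$ on $D$ satisfies
$$
W_2^2\big(dx,(1+g)\,dx\big)\le4\|g\|_{-1}^2 .\tag{A.3}
$$
If $Q\subset D$ is a parallel square of side at least $1/m$, then
$$
\big\||Q|^{-1}1_Q-|D|^{-1}1_D\big\|_{-1}\le C\ell .\tag{A.4}
$$
Indeed, join $Q$ to $D$ by $O(\ell)$ nested squares with side ratios at most two. By Poincaré's inequality, successive averages of $\phi$ differ by at most $C\|\nabla\phi\|_2$.

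### A.2 A linear predictor

Partition $D$ into squares $Q$ of side $H$. Prescribed side lengths are adjusted by a bounded factor so that this is possible. Fix a nonzero smooth function with values in $[0,1]$ and compact support in the open unit square, and let $\chi_Q$ be its rescaled copy on $Q$. All polynomials below have degree less than $s$, and $\|P\|_Q=\sup_Q|P|$.

On each $Q$, define $L_Hb$ to be the polynomial satisfying
$$
\int\chi_QP\,L_Hb=\langle b,A(\chi_QP)\rangle\quad\text{for all polynomials }P.
$$
For $b=b_S$, the right side equals $\beta_S(\chi_QP)$. Since $\|\chi_QP\|_{H^2}\le CH^{-1}\|P\|_Q$ and $\int\chi_QP^2\asymp H^2\|P\|_Q^2$, we obtain
$$
\|L_Hb\|_Q\le CH^{-3}\|b\|_{L^2(Q)},\qquad \mathrm{Lip}(L_H)\le CH^{-2}.\tag{A.5}
$$
The mean of $L_Hb_S$ is a weighted polynomial projection of $w$, so the bias is uniformly $O(H^s)$. Each coefficient in the rescaled monomial basis has variance at most $C/(mH^2)$. Thus, for $\tau\le1$,
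$$
\sup_{w\in\mathcal W}\mathbb E_w\|L_Hb_S-w\|_2^2\le CH^{2s}+\frac{C}{mH^2}.\tag{A.6}
$$

### A.3 Lipschitz extension

The next lemma combines a net with Kirszbraun's theorem, a device also used by Cohen et al. (2022). Kirszbraun's theorem extends any Lipschitz map from a subset of a Hilbert space into a Hilbert space, preserving its constant.

**Lemma A.1.** *Let $\mathcal K$ be a set of pairs $(b,w)$ in a product of Hilbert spaces, and let $\Lambda,\gamma>0$. Suppose any two pairs satisfy $\|w-w'\|\le\Lambda\|b-b'\|+\gamma$. Then there is a globally defined $2\Lambda$-Lipschitz map $F$ with $\|F(b)-w\|\le4\gamma$ on $\mathcal K$.*

*Proof.* Choose a maximal subfamily whose first components are $\gamma/\Lambda$-separated. On it the map $b\mapsto w$ is $2\Lambda$-Lipschitz. Extend this map to $F$. Each $(b,w)\in\mathcal K$ has a selected pair $(b',w')$ with $\|b-b'\|\le\gamma/\Lambda$. Both $\|F(b)-w'\|$ and $\|w'-w\|$ are then at most $2\gamma$. ∎

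## Appendix B. Proof Details

### Proof of Theorem 2.2 (Indistinguishability under Stable Operators)

The transport step follows the use of negative Sobolev norms in random matching by Ambrosio, Stra and Trevisan (2019). Step 4 uses the truncated second moment method (Ingster and Suslina, 2003).

Split the observations into two groups whose sizes differ by at most one. We prove the bound when the regression function of the first group changes from $w$ to $w'$, while that of the second stays equal to some $v\in\{w,w'\}$. Applying this twice, with the groups exchanged, proves the theorem.

Denote the second group's size by $m_2$ and its sensors by $z_j$. Note that (2) implies $m\|h\|_2^2\le1$.

**Step 1 (Relocating sensors in the first group).** Put $r=-h/w$ on $D$ and $r=0$ elsewhere. Then $\int r=0$. Set $\bar p=\int r_+\le C\|h\|_1$.

Independently for each $j$ in the first group, maximally couple the uniform point $x_j$ with a point $x_j'$ of density $1+r$. Given $x_j'$, the two points differ with probability
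$$
p(x_j')=\frac{r_+(x_j')}{1+r(x_j')}\le C|h(x_j')|.
$$
In that case $x_j$ has density $r_-/\bar p$, and we say that the sensor was *relocated*. Define
$$
y_j'=w'(x_j')+\tau\eta_j,\qquad \rho_j=y_j\delta_{x_j}-y_j'\delta_{x_j'},\qquad \rho=\sum_j\rho_j .
$$
The measures $\rho_j$ are independent, identically distributed and carried by $D$. They satisfy
$$
\mathbb E\rho_j=\big(w-(1+r)w'\big)dx=\frac{h^2}{w}\,dx,\qquad \mathbb E|\rho_j|^2\le C\|h\|_1 .
$$
Suppose that $T\mu=\int T\delta_x\,\mu(dx)$ is a Hilbert-space-valued map with $\sup_{x\in D}\|T\delta_x\|\le M$. Separating mean and variance gives
$$
\mathbb E\|T\rho\|^2\le CM^2\big((m\|h\|_2^2)^2+m\|h\|_1\big)\le CM^2m\|h\|_1 .\tag{B.1}
$$

Partition $D$ into squares $Q_i$ of side $\sigma$, where $N:=m_2\sigma^2\asymp\ell^5$. Put
$$
q_i=\rho(1_{Q_i}/v),\qquad q_\Sigma=\sum_iq_i,\qquad \zeta=\frac{q_\Sigma}{m_2|D|},\qquad g=\sum_i\frac{q_i}{N}1_{Q_i}-\zeta1_D .
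$$
Then $\int g=0$. The vector $q=(q_i)$ is a sum of contributions $q^{(j)}$ from the individual $\rho_j$. Vector norms and inner products below are Euclidean.

**Step 2 (A regular event).** Let $X'=(x_j',\eta_j)_j$ collect the new first-group variables, and set $\bar q=\mathbb E[q\mid X']$. We have
$$
\|\mathbb E[q^{(j)}\mid X']\|\le C|h(x_j')|(1+|\eta_j|),\qquad \|\mathbb Eq\|\le Cm\|h\|_2^2 .
$$
Independence over $j$ gives $\mathbb E\|\bar q\|^2\le C$.

Let $\mathcal A_0$ be the following event, which depends only on $X'$:

- all $|\eta_j|\le\ell$;
- each $Q_i$ contains at most $12N$ of the points $x_j'$;
- $\sum_jp(x_j')\le\ell m\bar p$.

Gaussian and binomial tail bounds and Markov's inequality give $\mathbb P(\mathcal A_0)=1-o(1)$.

Identify a vector $t=(t_i)$ with the step function $t(x)=\sum_it_i1_{Q_i}(x)$. Given $X'$, the $q^{(j)}$ are independent, and each takes a fixed value unless its sensor was relocated. On $\mathcal A_0$ it follows that
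$$
\begin{aligned}
\mathrm{Var}(\langle q,t\rangle\mid X')&\le C\ell^2\sum_jp(x_j')\Big(t(x_j')^2+\frac1{\bar p}\int t^2r_-\Big)\\
&\le C\ell^3N\|h\|_\infty\|t\|^2 .
\end{aligned}\tag{B.2}
$$

Let $\mathcal A$ be the intersection of $\mathcal A_0$ with the events
$$
\max_i|q_i|\le\ell^3,\qquad \|q\|^2+q_\Sigma^2\le\ell m\|h\|_1,\qquad |\langle\bar q,q\rangle|\le\ell .\tag{B.3}
$$
Each of these has probability $1-o(1)$:

- The number of relocations with an endpoint in $Q_i$ is binomial with mean at most $CN\|h\|_\infty\le1$. It exceeds $\ell$ with probability at most $1/\lceil\ell\rceil!=o(1/m)$. Otherwise $|q_i|\le C\ell^2$ on $\mathcal A_0$. There are at most $m$ squares.
- The second event follows from (B.1) and Markov's inequality.
- For the third, write $\langle\bar q,q\rangle=\|\bar q\|^2+\langle\bar q,q-\bar q\rangle$. By (B.2) and (2), the last term has conditional variance at most $C\|\bar q\|^2$ on $\mathcal A_0$. Both terms are therefore bounded in probability.

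Thus $\mathbb P(\mathcal A)=1-o(1)$. On $\mathcal A$ we have $\|g\|_\infty\le2\ell^3/N\le1/2$.

**Step 3 (Cancellation by the second group).** Outside $\mathcal A$, leave the second group unchanged.

On $\mathcal A$, condition on all first-group variables and draw independent pairs $(z_j,z_j')$ with densities $1$ and $1+g$. Use an optimal transport plan on $D$, chosen measurably in $g$, and the identity outside $D$. The conditional law of the $z_j$ is always uniform, so the original dataset has the correct distribution.

Keep the second group's noise variables, and give $z_j'$ the response
$$
v(z_j')+\frac{\zeta\,v(z_j')1_D(z_j')}{1+g(z_j')}+\tau\eta_j .\tag{B.4}
$$
Call the complete new dataset $S^*$.

Let $\xi_j$ be the change in the weighted atom of the $j$th second-group observation, so that $m(\beta_{S^*}-\beta_S)=\sum_j\xi_j-\rho$. On $\mathcal A$, the conditional mean of $\sum_j\xi_j$ is
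$$
m_2(g+\zeta1_D)v\,dx=\Pi\rho,\qquad\text{where}\quad \Pi\delta_x=\frac{v\,1_{Q_i}\,dx}{v(x)\,\sigma^2}\quad(x\in Q_i).
$$
Since $v$ is Lipschitz and bounded below on $D$, (A.1) gives $\|\Pi\delta_x-\delta_x\|_*^2\le C\ell\sigma^2$. By (B.1),
$$
\mathbb E\|\Pi\rho-\rho\|_*^2\le C\ell^6\|h\|_1 .
$$

For the fluctuation, observe that
$$
\|\xi_j\|_*\le C(1+|\eta_j|)\|\delta_{z_j'}-\delta_{z_j}\|_*+C|z_j'-z_j|+C|\zeta|.
$$
By (A.1) and (A.3), the conditional variance of $\sum_j\xi_j$ in the norm $\|\cdot\|_*$ is at most
$$
Cm\big(\ell\|g\|_{-1}^2+m^{-2}+\zeta^2\big).
$$
Inequalities (B.1) and (A.4) give $\mathbb E\|g\|_{-1}^2\le C\ell^2\|h\|_1/m$ and $\mathbb E\zeta^2\le C\|h\|_1/m$. Since $1/m\le\|h\|_1$, we conclude that
$$
\mathbb E\big[1_{\mathcal A}\|b_{S^*}-b_S\|_\Omega^2\big]\le C\ell^6\|h\|_1/m^2 .\tag{B.5}
$$

**Step 4 (The displaced sensors are nearly uniform).** Given $X'$, the points $z_j'$ have joint density $Z+\mathbb P(\mathcal A^c\mid X')$, where
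$$
Z(z)=\mathbb E\Big[1_{\mathcal A}\prod_{j=1}^{m_2}(1+g(z_j))\,\Big|\,X'\Big].
$$
Let tildes denote a conditionally independent copy of the first-group construction given $X'$. Then
$$
\mathbb E\int Z^2=\mathbb E\Big[1_{\mathcal A}1_{\tilde{\mathcal A}}\Big(1+\int g\tilde g\Big)^{m_2}\Big],\qquad
m_2\int g\tilde g=\frac{\langle q,\tilde q\rangle}{N}-\frac{q_\Sigma\tilde q_\Sigma}{m_2|D|}.
$$
On $\mathcal A\cap\tilde{\mathcal A}$, (B.3) shows that the last term and $\langle\bar q,\tilde q\rangle/N$ are both $o(1)$. Hence
$$
\mathbb E\int Z^2\le e^{o(1)}\,\mathbb E\big[1_{\tilde{\mathcal A}}\exp\langle q-\bar q,\tilde q/N\rangle\big].
$$

Condition on $X'$ and $\tilde q$ within $\tilde{\mathcal A}$. The exponent is a sum of independent centered variables, each bounded by $C\ell^4/N\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then (B.2) and (B.3), its exponential moment is at most
$$
\exp\big(C\ell^4m\|h\|_1\|h\|_\infty/N\big)\le e^{C/\ell}.
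$$
Since $\mathbb E\int Z=\mathbb P(\mathcal A)\to1$, we obtain $\mathbb E\int(Z-1)^2\to0$. Thus, up to $o(1)$ in total variation, the $z_j'$ are independent uniform points that are independent of $X'$.

**Step 5 (Combination).** We bound the total variation distance between the law of $S^*$ and the target law by three replacements.

First remove the middle term of (B.4). Conditionally on everything except the second group's noise, this is a Gaussian mean shift. Its cost is at most $C\,\mathbb E|q_\Sigma|/(\tau\sqrt m)$. The nonzero summands of $q_\Sigma$ have the form
$$
\frac wv(x_j)-\frac{w'}v(x_j')+\tau\eta_j\Big(\frac1{v(x_j)}-\frac1{v(x_j')}\Big).
$$
Both $|w/v-1|$ and $|w'/v-1|$ are at most $B|h|$ on $D$, and the last term vanishes without a relocation. Hence
$$
\mathbb Eq_\Sigma^2\le Cm\|h\|_2^2+Cm\tau^2\|h\|_1 .
$$
As $\tau\ge m^{-1/2}$, this replacement costs at most $C\sqrt m\|h\|_2+o(1)$.

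Next replace the $z_j'$ by independent uniform points. This costs $o(1)$ by Step 4.

Finally replace the density $1+r$ of the $x_j'$ by $1$. The relative entropy is at most $m\int r^2$, so Pinsker's inequality bounds the cost by $C\sqrt m\|h\|_2$.

These three bounds, together with (B.5) and $\mathbb P(\mathcal A^c)=o(1)$, prove the theorem. ∎

### Proof of Theorems 2.3 and 2.5 (Stable Recovery)

Use the grids of Subsection A.2 with sides $H_1\asymp m^{-1/(2s+2)}$ and $H\asymp(\tau^2/m)^{1/(2s+2)}$. From now on, $Q$ denotes a square of side $H$. Since $\tau\ge m^{-1/2}$ and $s>2$,
$$
H^s\asymp\frac{\tau}{\sqrt mH}\asymp\epsilon_\tau,\qquad mH^2\ge cm^{1/3},\qquad \frac1{\sqrt mH}\le C\sqrt\epsilon .\tag{B.6}
$$

**Step 1 (Typical datasets).** Put
$$
Z_Q=\sup_{\|P\|_Q\le1}\frac{\tau}{mH^2}\Big|\sum_j\eta_j\frac{\chi_QP}{w}(x_j)\Big| .
$$
Call a pair $(w,S)$ with $w\in\mathcal W$ *typical* if the following hold.

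- **(T1)** All $|\eta_j|\le\ell$, and every disc of radius $m^{-1/2}$ contains at most $\ell$ sensors.
- **(T2)** $\|L_{H_1}b_S-w\|_\infty\le\ell\epsilon$.
- **(T3)** $\nu_S(Q)\le2H^2$ and $\nu_S(\chi_QP^2)\ge cH^2\|P\|_Q^2$ for all $Q$ and $P$.
- **(T4)** $\sum_QH^2Z_Q^2\le C\epsilon_\tau^2$.

Uniformly in $w$, these conditions fail with probability $O(m^{-2})$. For (T1), every such disc lies in one of $O(m)$ fixed discs of twice the radius, each of which is overfull with probability at most $C^\ell/\lceil\ell\rceil!$. Conditions (T2) and (T3) follow from Bernstein's inequality, applied to a fixed number of coefficients per square.

For (T4), condition on a design satisfying (T3). The $Z_Q$ are then independent. Each is bounded by a constant times the norm of a Gaussian vector of fixed dimension with variances at most $C\epsilon_\tau^2$. The failure probability is therefore at most $e^{-c/H^2}$.

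Now fix two typical pairs $(w,S)$ and $(w',S')$, and use primes for quantities attached to the second. Put
$$
d=\|b_S-b_{S'}\|_\Omega,\qquad d_Q=\|b_S-b_{S'}\|_{L^2(Q)} .
$$

**Step 2 (A local inequality).** Let $e=w'/w-1$, and let $P$ be its Taylor polynomial on $Q$. Then $\|e-P\|_Q\le C\epsilon_\tau$. With $a_Q=\|P\|_Q$, we have
$$
\|w-w'\|_2^2\le C\epsilon_\tau^2+C\sum_QH^2a_Q^2 .\tag{B.7}
$$
Assume $a_Q>0$, and put $\phi=\chi_QP/a_Q$. Consider any $\psi\in C_c^2(Q)$ with
$$
|\psi|\le1,\qquad \|\psi-\phi\|_\infty\le\frac{C}{\ell\sqrt mH}.\tag{B.8}
$$
The observation model gives the identity
$$
(\beta'-\beta)(\psi/w)=\nu'(\psi e)+(\nu'-\nu)(\psi)+\frac\tau m\sum_j\eta_j'\frac\psi w(x_j')-\frac\tau m\sum_j\eta_j\frac\psi w(x_j).
$$
By (T3) and (B.8), $\nu'(\psi e)\ge H^2(ca_Q-C\epsilon_\tau)$.

Replacing $\psi$ by $\phi$ in the noise sums costs at most $CH^2\tau/(\sqrt mH)\le CH^2\epsilon_\tau$. Replacing $1/w$ by $1/w'$ in the primed sum costs at most $C\tau\ell H^2(a_Q+\epsilon_\tau)$, and $\tau\ell=o(1)$. The remaining sums are bounded by $H^2(Z_Q+Z_Q')$. Applying (A.2) to the left side, we obtain
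$$
a_Q\le C(\epsilon_\tau+Z_Q+Z_Q')+CH^{-2}\big(\|\psi\|_{H^2}\,d_Q+|(\nu'-\nu)(\psi)|\big).\tag{B.9}
$$

**Step 3 (Two channels).** Take $\psi=\phi$, so that $\|\psi\|_{H^2}\le C/H$. Bound $(\nu'-\nu)(\phi)$ by (A.2). Then (B.7), (B.9) and (T4) give
$$
\|w-w'\|_2\le C\epsilon_\tau+CH^{-2}\big(d+\|\nu-\nu'\|_*\big).
$$
Apply Lemma A.1 to the typical pairs, and project the resulting map onto the ball of radius $B$ in $L^2(D)$. Its error on typical pairs is at most $C\epsilon_\tau$. Other datasets contribute $O(m^{-2})=O(\epsilon_\tau^2)$ to the risk. This proves Theorem 2.5.

By the same extension argument, Theorem 2.3 will follow from
$$
\|w-w'\|_2\le C\epsilon_\tau+C\ell^3\Lambda_*d .\tag{B.10}
$$

**Step 4 (Reduction to nearby states).** Suppose $d\ge\sqrt\epsilon/m$. Then (T2) and (A.5) give
$$
\|w-w'\|_2\le2\ell\epsilon+CH_1^{-2}d\le C\ell\Lambda_*d,
$$
so (B.10) holds.

Otherwise $H_1^{-3}d\le C\epsilon$, and the same two facts yield
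$$
\|w-w'\|_\infty\le C\ell\epsilon,\qquad a_Q\le C\ell\epsilon .\tag{B.11}
$$
We assume this from now on.

**Step 5 (Counting sensors in clusters).** Link two of the $2m$ sensors when their distance is at most $r=m^{-1/2}\ell^{-2}$. Call the connected components *clusters*.

A connected set of $\lfloor2\ell\rfloor+1$ sensors would lie in a disc of radius $2\ell r\le m^{-1/2}$, contradicting (T1). Each cluster $J$ therefore has $|J|\le2\ell$ sensors and diameter at most $2\ell r$.

Mollify the indicator of the $r/4$-neighborhood of $J$ at scale $r/8$. This gives a function $0\le\theta_J\le1$ that equals one on $J$ and satisfies $|\nabla^i\theta_J|\le Cr^{-i}$ for $i\le2$. Its support has area at most $|J|r^2$, and different clusters have disjoint supports.

Fix $Q$, and restrict all sums over $J$ to clusters that meet the support of $\chi_Q$. Since $\ell r=o(H)$, their cutoffs are supported in $Q$. By (T3), these supports have total area at most $4mH^2r^2$.

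Let $k_J$ be the number of sensors of $S'$ in $J$ minus the number of sensors of $S$ in $J$. By (T1) and (B.11),
$$
\big|m(\beta'-\beta)(\theta_J/w)-k_J\big|\le C\ell(\tau\ell+\ell\epsilon)\le\tfrac12 .
$$
Put $U_Q=\sum_J|k_J|$. The $k_J$ are integers, so at most $U_Q$ of them are nonzero. Testing (A.2) with $\sum_J\mathrm{sgn}(k_J)\theta_J/w$ gives
$$
\tfrac12U_Q\le Cm\,d_Q\,r^{-1}\sqrt{\ell U_Q}.
$$
Consequently,
$$
U_Q\le C\ell^5m^3d_Q^2 .\tag{B.12}
$$

**Step 6 (A test function that is constant on clusters).** Let $\phi_J$ be the value of $\phi$ at one sensor of $J$, and set
$$
\psi=\phi+\sum_J\theta_J(\phi_J-\phi).
$$
On the support of $\theta_J$ we have $|\phi_J-\phi|\le C\ell r/H$, so (B.8) holds. The derivatives of $\psi-\phi$ up to order two are bounded by $C\ell/(rH)$. The area bound from Step 5 then gives $\|\psi\|_{H^2}\le C\ell\sqrt m$.

The function $\psi$ equals $\phi_J$ on each selected cluster and vanishes on every other cluster. Hence $|(\nu'-\nu)(\psi)|\le U_Q/m$.

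Write $\hat d_Q=md_Q/H$. Inserting these bounds and (B.12) in (B.9), and using (B.6), we find
$$
a_Q\le C(\epsilon_\tau+Z_Q+Z_Q')+C\ell\sqrt\epsilon\,\hat d_Q+C\ell^5\hat d_Q^{\,2}.
$$
By (B.11), the last term can be replaced by
$$
C\min\{\ell\epsilon,\ \ell^5\hat d_Q^{\,2}\}\le C\ell^3\sqrt\epsilon\,\hat d_Q .
$$
Finally, $\sum_QH^2\hat d_Q^{\,2}\le m^2d^2$. Together with (B.7) and (T4), this proves (B.10). ∎

### Proof of Lemma 3.2 (Neutral Inclusions)

Near $x^*$, the function $w_0$ is the real part of a holomorphic function $z(x)$ with nonzero derivative. Restrict to a small disc in $D$ on which $f=0$ and $z$ is a diffeomorphism up to the boundary. The form $\int e^u\nabla w\cdot\nabla\phi$ is conformally invariant, so we may solve the equation in the coordinate $z$.

Choose $K\asymp H^{-2}$ disjoint discs $\{|z-z_k|<2H\}$ in the image. Fix a five-dimensional subspace of $C_c^\infty(1/2,1)$, and let $\chi$ be an element of unit $L^2$ norm. With $t=aH^{s-1}$ and $z-z_k=Hre^{i\vartheta}$, define
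$$
h_k=tHr\chi(r)\cos\vartheta,\qquad
u_k=U(r):=t\int_r^\infty\frac{3\chi'(\varrho)+\varrho\chi''(\varrho)}{1+t\big(\chi(\varrho)+\varrho\chi'(\varrho)\big)}\,d\varrho .
$$
For small $t$, both functions are smooth. They are constant for $r\le1/2$ and vanish for $r\ge1$.

Put $\Phi(r)=r(1+t\chi(r))$, so that $w_0+h_k=\operatorname{Re}z_k+H\Phi(r)\cos\vartheta$. The equation $\nabla\cdot(e^{u_k}\nabla(w_0+h_k))=0$ reduces to $(re^U\Phi')'=e^U\Phi/r$. This is equivalent to
$$
U'=\frac{\Phi/r-\Phi'-r\Phi''}{r\Phi'}=-t\,\frac{3\chi'+r\chi''}{1+t(\chi+r\chi')},
$$
which holds by definition.

The supports are disjoint, so $w_0+\sum_k\omega_kh_k$ solves the boundary value problem with coefficient $u_\omega$. By uniqueness it equals $\mathcal G(u_\omega)$. Scaling gives $\|u_\omega\|_{C^{s-1}}\le Ca\le R$, which proves property 1.

We have $U=-t(2\chi+r\chi')+O(t^2)$, and the map $\chi\mapsto2\chi+r\chi'$ is injective on compactly supported functions. Scaling and the equivalence of norms in finite dimensions give property 2, uniformly in $\chi$.

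Property 3 imposes four homogeneous linear conditions on $\chi$. For each $k$ they can be met within the five-dimensional space. ∎

### Proof of Theorems 3.3 and 3.4 (Thresholds for Darcy Flow)

**Step 1 (Reduction to neighboring parameters).** We use Assouad's argument (Tsybakov, 2009). Let $\omega$ be uniform on $\{0,1\}^K$. For a state predictor $F$, let $F_k$ be $\langle F-w_0,h_k\rangle/\|h_k\|_2^2$, clipped to $[0,1]$. Bessel's inequality gives
$$
\|F-\mathcal G(u_\omega)\|_2^2\ge\sum_k\|h_k\|_2^2(F_k-\omega_k)^2 .
$$
Put $\varphi_k=(1-F_k)^2$, so that $\mathrm{Lip}(\varphi_k)\le2\,\mathrm{Lip}(F)/\|h_k\|_2$.

Suppose that flipping $\omega_k$ changes the expectation of $\varphi_k$ by at most $\kappa$, for every $k$ and all values of the other coordinates. Since $x^2+(1-x)^2\ge1/2$,
$$
\mathbb E\|F-\mathcal G(u_\omega)\|_2^2\ge\frac{1-2\kappa}{4}\sum_k\|h_k\|_2^2,\qquad \sum_k\|h_k\|_2^2\asymp a^2H^{2s}.\tag{B.13}
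$$

**Step 2 (Three lower bounds).** In this step $a$ is a small fixed constant.

*The plateau.* Take $H=m^{-1/(2s+2)}$. By Lemma 3.2, neighboring states satisfy (2). Here we use that the state with $\omega_k=0$ equals $w_0$ on the support of $h_k$. Theorem 2.2 gives
$$
\kappa\le\frac{C\ell^3\Lambda}{\sqrt a\,\Lambda_*}+Ca+o(1).\tag{B.14}
$$
For $\Lambda\le\ell^{-4}\Lambda_*$ this is at most $1/4$. Hence $\mathcal R(\Lambda)\ge cm^{-s/(s+1)}$.

*Small Lipschitz constants.* Let $1\le\Lambda\le m^{1/(s+1)}$. Couple neighboring datasets by using the same sensors and noise. Then
$$
\mathbb E\|b_S-b_{S'}\|_\Omega^2\le\|h_k\|_*^2+C\|h_k\|_2^2/m .
$$
The cosine expansion shows that $A^{-1}$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)$. Since $h_k$ annihilates affine functions, Poincaré's inequality on a disc of radius $CH$ gives $\|h_k\|_*\le CH^2\|h_k\|_2$. Thus $\kappa\le C\Lambda(H^2+m^{-1/2})$. Taking $H^2=c/\Lambda$ in (B.13) yields $\mathcal R(\Lambda)\ge c\Lambda^{-s}$.

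*Unrestricted predictors.* Take $H=(\tau^2/m)^{1/(2s+2)}$. For any measurable function of $S$, Pinsker's inequality gives $\kappa\le\sqrt m\|h_k\|_2/(2\tau)\le Ca$. The risk is therefore at least $c\epsilon_\tau^2$.

**Step 3 (Upper bounds).** For part 1 of Theorem 3.3, use $F=0$ when $\Lambda$ is below a large constant. Otherwise use $L_H$, with $H$ a sufficiently large constant multiple of $\max\{\Lambda^{-1/2},m^{-1/(2s+2)}\}$, and apply (A.5) and (A.6). Part 2 follows from Theorem 2.3. This completes the proof of Theorem 3.3.

**Step 4 (The prior mean).** Take $H=m^{-1/(2s+2)}$ and $a=1/\ell$, and let $\mathscr E_m$ be the law of $u_\omega$. Condition (2) still holds, and $\Lambda_\dagger=\Lambda_*/H$. The variance of this environment is
$$
V=\tfrac14\sum_k\|u_k\|_2^2\asymp\ell^{-2}H^{2s-2}.
$$

Repeat Step 1 with the clipped coefficients $\langle\mathcal F,u_k\rangle/\|u_k\|_2^2$. The error of $\mathcal F$ is then at least $(1-2\kappa)V$. Since $\|u_k\|_2\asymp\|h_k\|_2/H$, inequality (B.14) holds with $\Lambda_\dagger$ in place of $\Lambda_*$. For $\Lambda=\ell^{-4}\Lambda_\dagger$ it gives $\kappa=o(1)$. The constant map $\mathbb E_{\mathscr E_m}u$ has error $V$, so the first limit follows.

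For the second limit, take $F$ from Theorem 2.3 and set $\mathcal F=\sum_kF_ku_k$. Orthogonality gives
$$
\mathrm{Lip}(\mathcal F)\le CH^{-1}\mathrm{Lip}(F)\le\ell^4\Lambda_\dagger
$$
and
$$
\mathbb E\|\mathcal F(b_S)-u_\omega\|_\Omega^2\le CH^{-2}\epsilon_\tau^2\le C\ell^2\tau^{\frac{2s}{s+1}}V\le C\ell^{-2}V .
$$
This proves Theorem 3.4. ∎
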